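\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dpc}{d_p^c}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Sharp stability of the cardinality distance]{Sharp H\"older Stability of the Cardinality Distance on Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\dpc$ distance charges a fixed price for each unmatched point of a persistence diagram, however close that point is to the diagonal. Its known stability property is continuity at a fixed point cloud, and even this can fail when distances are tied. We prove an explicit inequality for any two Euclidean point clouds, allowing displaced, missing and spurious points. For noisy and sparse crystals it gives H\"older stability with exponent $1/(p+1)$ and a constant independent of the number of atoms. For 1-dim diagrams this holds against all perturbations at once. In higher dimensions it holds up to an excess-cardinality term, which cannot be removed in general. The exponent is optimal in every positive dimension.
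\end{abstract}

\maketitle

\section{Introduction}

Atom probe tomography (APT) records the positions of millions of atoms in a material, but the positions are noisy and most atoms go undetected. Two measurements of one structure therefore differ both in where their points lie and in how many there are. A stability theorem for such data should allow both kinds of error, and should not deteriorate as the sample grows.

Maroulas, Micucci and Spannaus \cite{MMS} classify crystal structures from synthetic APT data by comparing Vietoris--Rips persistence diagrams $X^k(\cdot)$ in the $\dpc$ distance. This distance comes from multi-object filtering \cite{SVV} and was applied to diagrams in \cite{MM}. The main theorem of \cite{MMS} states that, for a fixed finite $A\subset\R^d$,
\begin{equation}\label{eq:old}
\dpc(A,A_i)\to0\quad\Longrightarrow\quad \dpc(X^k(A),X^k(A_i))\to0 .
\end{equation}
No rate is given. The hypothesis also forces $|A_i|=|A|$ for large $i$, so missing atoms are not covered. Moreover, Remark~\ref{rem:rhombus} shows that \eqref{eq:old} can fail when $A$ has tied distances.

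Quantitative results are known for other distances. Vietoris--Rips diagrams are Lipschitz stable in the bottleneck distance \cite{CEH,CDO}. The closest work to ours is that of Skraba and Turner \cite{ST}. They prove a cellular Wasserstein stability theorem, and bound the Wasserstein distance between Vietoris--Rips diagrams through the number of diagram points that one vertex can affect. Both distances let short bars vanish into the diagonal at little cost, so neither controls cardinality or $\dpc$. Topaz \cite{Topaz} bounds changes of Betti numbers on a fixed grid of scales, which misses the bars lying between grid values. We know of no earlier stability bound for $\dpc$ that is uniform in the size of the cloud.

This work makes three contributions.
\begin{enumerate}
\item An explicit bound on $\dpc(X^k(A),X^k(B))$ for all finite clouds $A$ and $B$, of any cardinalities (Theorem~\ref{thm:main}).
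\item A size-independent form of this bound (Theorem~\ref{thm:random}). If $A$ is a noisy and sparse crystal, then with probability at least $1-\alpha$,
\begin{equation}\label{eq:holder}
\dpc(X^k(A),X^k(B))\le C_\alpha\,\dpc(A,B)^{1/(p+1)}
\end{equation}
for $k=1$ and \emph{every} finite cloud $B$, with $C_\alpha$ independent of the number of atoms. For $k\ge2$ the same holds up to an excess-cardinality term, which is not needed when $B$ is another such sample.
\item Optimality. The exponent $1/(p+1)$ is best possible for every $k\ge1$ and $p\ge1$ (Theorem~\ref{thm:sharp}). The excess term is necessary for $k\ge3$, and for $k=2$ when $d\ge5$ (Proposition~\ref{prop:excess}).
\end{enumerate}

The proofs borrow several ideas. Following diagram points along a linear interpolation is the method of \cite{CEM,ST}. The lunes of edges and the relative neighborhood graph are used to study Vietoris--Rips persistence by Koyama, M\'emoli, Robins and Turner \cite{KMRT}. Our cone argument for long edges is related to their Lemma~3.5 and to \cite{Kahle}. Our local radii are stabilization radii in the spirit of \cite{PY}. The new steps are a local count of the bars that reach the diagonal during an interpolation, and a splitting argument that limits the damage done by arbitrary inserted points.

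Section~\ref{sec:background} fixes notation. Section~\ref{sec:stability} proves the deterministic results, and Section~\ref{sec:materials} applies them to random materials data. Section~\ref{sec:conclusions} records what remains open.

\section{Persistent Homology Background}\label{sec:background}

Fix $d\ge2$, $1\le p<\infty$, $c>0$ and a coefficient field. A point cloud is a finite nonempty subset of $\R^d$. We write $|x|$ for the Euclidean norm, $U(x,r)$ for the closed ball, and $K_d$ for the kissing number. \emph{The unit of length is chosen so that $c\sqrt d=1$.} Then $c\le1$, and $\|x\|_\infty<c$ implies $|x|<1$.

\begin{definition}
Let $f$ be a function on the nonempty subsets (simplices) of a finite set, monotone under inclusion. The diagram $X^j(f)$ is the multiset of (birth, death) pairs of the finite bars of positive length in the $j$-dim homology of the complexes $\{f\le r\}$. For a cloud $A$, or an indexed family of points, $X^j(A)$ is the diagram of the diameter function.
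\end{definition}

\begin{definition}
For multisets $X,Y$ with $|X|\le|Y|$, let
\[
\dpc(X,Y)^p=\frac1{|Y|}\Big(\min_{\pi}\sum_{x\in X}\min(c,\|x-\pi(x)\|_\infty)^p+c^p(|Y|-|X|)\Big),
\]
where $\pi:X\to Y$ runs over injections. Extend this symmetrically, with $\dpc(\emptyset,\emptyset)=0$. The same formula is used for diagrams and for clouds.
\end{definition}

\begin{remark}\label{rem:rhombus}
Let $A_t=\{(\pm\frac{1+t}2,0),(0,\pm\frac{\sqrt3}2)\}$. At $t=0$ the sides and the short diagonal of this rhombus appear together, so $X^1(A_0)=\emptyset$. For small $t>0$ the sides appear first, so $|X^1(A_t)|=1$. Thus $\dpc(A_0,A_t)\to0$ while $\dpc(X^1(A_0),X^1(A_t))=c$. The proof of \eqref{eq:old} in \cite{MMS} needs the order of the distances to be preserved, and is valid when the pairwise distances of $A$ are distinct.
\end{remark}

We use two auxiliary costs. For a partial matching between diagrams $X$ and $Y$, add the $\ell^\infty$ lengths of the matched pairs to the number of unmatched points of both diagrams. Let $D(X,Y)$ be the minimum of this sum. Define $D_+(X,Y)\le D(X,Y)$ in the same way, counting only the unmatched points of $X$. Composing matchings shows that both satisfy the triangle inequality, and clearly $\big||X|-|Y|\big|\le D(X,Y)$. Extending a partial matching to an injection of the smaller diagram gives
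\begin{equation}\label{eq:D}
\max(|X|,|Y|)\,\dpc(X,Y)^p\le D_+(X,Y)+c^p(|Y|-|X|)_+ .
\end{equation}

If a set $S$ of simplices is the difference of two nested complexes, $H_*(S)$ denotes their relative homology. By the exact sequence of a pair, for $j\ge1$,
\begin{equation}\label{eq:level}
\dim H_j(\{f=u\})=\#\{\text{births at $u$ in }X^j(f)\}+\#\{\text{deaths at $u$ in }X^{j-1}(f)\}.
\end{equation}
Let $\partial^f$ be the boundary operator that keeps only those facets of a simplex on which $f$ has the same value. Let $h_j(f)$ be the dimension of its $j$th homology. Summing \eqref{eq:level} over $u$ gives
\begin{equation}\label{eq:count}
h_j(f)=|X^j(f)|+|X^{j-1}(f)|\quad(j\ge1),\qquad h_0(f)=|X^0(f)|+1 .
\end{equation}
In particular, $\partial^f$ determines all the cardinalities $|X^j(f)|$.

We use two standard theorems. \emph{Bottleneck stability} \cite{CEH} says that the bottleneck distance between $X^j(f)$ and $X^j(g)$ is at most $\|f-g\|_\infty$. The \emph{induced matching theorem} \cite{BL} says that if $Q$ is a submodule or a quotient of a persistence module $V$ with finitely many bars, then there is an injection sending each bar of $Q$ to a bar of $V$ that contains it.

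\section{H\"older Stability Properties for the $\dpc$ Distance}\label{sec:stability}

Fix $k\ge1$ and put
\[
s=(d+1)(k+2),\qquad q=3s+2 .
\]
In this section $C$ denotes constants depending only on $d,k,p$. Each cloud $A$ comes with a \emph{window}, which may be any compact convex set $W\supset A$, for example the convex hull.

\begin{definition}
The \emph{local radius} $\rho_a$ of $a\in A$ is the least integer $\rho\ge500$ such that, for every integer $r\ge\rho$,
\begin{enumerate}
\item[(R1)] $|A\cap U(a,r)|\le r^{d+1}$, and
\item[(R2)] every point of $W\cap U(a,r)$ is within $r/30$ of $A$.
\end{enumerate}
List the number $0$ and the lengths of all pairs in $A\cap U(a,\rho_a)$, with multiplicity. The \emph{local gap} $\gamma_a$ is the largest number in $[0,1]$ such that any two entries differ by at least $\gamma_a$. For $\theta\ge0$ set
\[
\Phi_A(\theta)=\sum_{a\in A}\rho_a^q\,\one\{\gamma_a\le\theta\rho_a^q\},\qquad
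\omega_A(\theta)=\frac{\Phi_A(\theta)+\theta\,\Phi_A(1)}{\max(1,|X^k(A)|)} .
\]
\end{definition}

Thus $\Phi_A(\theta)$ is a weighted count of the points close to a near tie, while $\Phi_A(1)=\sum_a\rho_a^q$ measures only crowding and holes.

\begin{theorem}[H\"older Stability Theorem]\label{thm:main}
Let $A,B\subset\R^d$ be any point clouds. Put $X=X^k(A)$, $Y=X^k(B)$ and $\theta=\dpc(A,B)^{p/(p+1)}$.
\begin{enumerate}
\item[(a)] For every $k\ge1$,
\[
0\le \dpc(X,Y)^p-c^p\,\frac{(|Y|-|X|)_+}{\max(1,|Y|)}\le C\,\omega_A(\theta).
\]
\item[(b)] For $k=1$, we have $\dpc(X,Y)^p\le C\,\omega_A(\theta)$.
\item[(c)] For every $k\ge1$, we have $\dpc(X,Y)^p\le C\,\omega_A(\theta)+C\theta\,\Phi_B(1)/\max(1,|X|)$.
\end{enumerate}
\end{theorem}

If $A$ has distinct distances, then all $\gamma_a$ are positive, so
\[
\kappa(A)=\sup_{\theta>0}\omega_A(\theta)/\theta
\]
is finite. Also $\Phi_B(1)$, taken with the convex hull as window, stays bounded as $B\to A$. Hence (c) contains \eqref{eq:old} for such $A$. Section~\ref{sec:materials} shows that $\kappa(A)$ does not grow with the size of a noisy sample.

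The proof treats displaced points first, and missing or spurious points afterwards. We begin by locating the simplices that can affect the diagram. Order the edges of $A$ by length $|e|$, breaking ties arbitrarily, and let $S_e$ be the set of simplices whose last edge is $e$. Call $e$, and the simplices of $S_e$, \emph{exposed} if $|e|\le200$ or if no point of $A$ is within $|e|/10$ of the midpoint of $e$. Let $N_e$ be the set of points of $A$ within $|e|+4$ of both endpoints of $e$. Every simplex of $S_e$ lies in $N_e$.

A \emph{displacement} of $A$ is a family $A'=(a')_{a\in A}$ with $\delta_a=|a-a'|\le1$ for all $a$. We write $f$ and $g$ for the diameter functions of $A$ and $A'$, both defined on subsets of $A$. Then $|f(\sigma)-g(\sigma)|\le2\max_{a\in\sigma}\delta_a\le2$.

\begin{lemma}\label{lem:exposed}
Let $A'$ be a displacement of $A$.
\begin{enumerate}
\item[(i)] If $e$ is exposed and $a\in N_e$, then $\rho_a\ge2|e|+8$ and $N_e\subset U(a,\rho_a)$. This ball contains at most $\rho_a^s$ simplices of dimension at most $k+1$.
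\item[(ii)] For $j\ge1$ and all $u,w$,
\[
\dim H_j(\{f=u,\ g=w\})\le\sum_{e\ \mathrm{exposed},\ |e|=u}\dim H_j(S_e\cap\{g=w\}).
\]
\item[(iii)] For $R\ge0$, at most $\sum_{a:\rho_a>R}\rho_a^s$ points of $X^k(A)$ have death greater than $R-2$. In particular, $|X^k(A)|\le\Phi_A(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $\rho_a<2|e|+8$. Then $|e|>200$, so there is an integer $r$ in $[2|e|+8,3|e|]$. The midpoint of $e$ lies in $W\cap U(a,r)$. By (R2) it is within $|e|/10$ of $A$, a contradiction. The inclusion follows because $N_e$ has diameter at most $2|e|+8$, and the count follows from (R1).

(ii) The level $u=0$ contains only vertices. For $u>0$, the order on edges filters the level set, with quotients $S_e\cap\{g=w\}$ for $|e|=u$. It suffices to show that such a quotient is acyclic when $e=xy$ is not exposed. Let $z\in A$ be within $|e|/10$ of the midpoint $o$. Any vertex $b$ of a simplex of $S_e$ satisfies
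\[
|b-o|^2=\tfrac12|b-x|^2+\tfrac12|b-y|^2-\tfrac14|e|^2\le\tfrac34|e|^2 .
\]
Hence $|b-z|<0.97|e|<|e|-4$, and so $|b'-z'|<g(e)$. Adding or removing $z$ therefore preserves both membership in $S_e$ and the value of $g$. Coning with $z$ is then a contracting homotopy of the quotient.

(iii) Apply \eqref{eq:level} and (ii) with $A'=A$. The number of such deaths is at most the number of exposed $(k+1)$-simplices of diameter greater than $R-2$. By (i), each of these lies in a ball $U(a,\rho_a)$ with $\rho_a>R$.
\end{proof}

\begin{lemma}\label{lem:move}
For every displacement $A'$ of $A$,
\[
D(X^k(A),X^k(A'))\le2\sum_{a\in A}\rho_a^s\big(\delta_a+\one\{4\delta_a\ge\gamma_a\}\big).
\]
\end{lemma}

\begin{proof}
Let $f_t=(1-t)f+tg$. For $0<t<1$ and $\sigma\subset\tau$, monotonicity shows that $f_t(\sigma)=f_t(\tau)$ exactly when $f(\sigma)=f(\tau)$ and $g(\sigma)=g(\tau)$. Thus $\partial^{f_t}$ does not depend on $t\in(0,1)$. By \eqref{eq:count}, neither do the numbers $h_j^*=h_j(f_t)$ and $m_j^*=|X^j(f_t)|$.

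Cut $[0,1]$ into finitely many intervals inside which the order of the values of $f_t$, including ties, is constant. Inside each interval the level sets of $f_t$ are the sets $\{f=u,g=w\}$. Each coordinate of each diagram point is attached to one such set, and moves with speed $|u-w|$. By bottleneck stability, the diagram at an end of the interval consists of those limits of the moving points that are off the diagonal. Since the cardinality is constant on $(0,1)$, no point reaches the diagonal at an interior time.

We obtain $m_j^*$ continuous paths. Of these, $m_j^*-|X^j(f)|\ge0$ start on the diagonal and $m_j^*-|X^j(g)|\ge0$ end on it. For $j=k$, the other paths define a partial matching of $X^k(f)$ with $X^k(g)$. By \eqref{eq:level} and Lemma~\ref{lem:exposed}(i,ii), their total length is at most
\[
\sum_{\substack{\sigma\text{ exposed}\\ \dim\sigma\in\{k,k+1\}}}|f(\sigma)-g(\sigma)|\le2\sum_a\rho_a^s\delta_a .
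\]
By \eqref{eq:count} and the nonnegativity just noted for $j=k-1$, the number of unmatched points is at most
\begin{equation}\label{eq:unmatched}
(h_k^*-h_k(f))+(h_k^*-h_k(g)).
\end{equation}

Call an exposed edge $e$ \emph{firm} if $4\delta_a<\gamma_a$ for all $a\in N_e$. Apply Lemma~\ref{lem:exposed}(i) at the point of $N_e$ with the largest $\delta_a$. It shows that $0$ and the lengths of the pairs in $N_e$ are distinct, and have the same strict order under $f$ and $g$. A point outside $N_e$ is farther than $f(e)$ from an endpoint of $e$ before the displacement, and farther than $g(e)$ from it afterwards. Consequently $f$ and $g$ are both constant on $S_e$. Both are strictly smaller on facets outside $S_e$, and strictly larger on cofacets outside $S_e$. So $S_e$ spans a direct summand for both $\partial^f$ and $\partial^g$, and
\[
h_k(f),\ h_k(g)\ \ge\ F:=\sum_{e\text{ firm}}\dim H_k(S_e).
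\]
By Lemma~\ref{lem:exposed}(ii), $h_k^*-F$ is at most the number of $k$-simplices whose last edge is exposed and not firm. Each of these lies in a ball $U(a,\rho_a)$ with $4\delta_a\ge\gamma_a$. Hence \eqref{eq:unmatched} is at most $2\sum_a\rho_a^s\one\{4\delta_a\ge\gamma_a\}$.
\end{proof}

The next lemma lets us cut out the region affected by missing and spurious points. For a finite complex $K$ filtered by nonnegative values and a subcomplex $I$ with the induced filtration, let $X_R(K)$ and $X_R(K,I)$ be the diagrams of absolute and relative $k$-dim homology restricted to $[0,R)$. Bars that survive are given death $R$.

\begin{lemma}\label{lem:relative}
If $I$ has at most $t$ simplices of dimension at most $k$, then
\[
D(X_R(K),X_R(K,I))\le(1+R)t .
\]
\end{lemma}

\begin{proof}
Let $Q$ be the image of the map of persistence modules $H_k(K)\to H_k(K,I)$. The kernel is a quotient of $H_k(I)$, and the cokernel is a submodule of $H_{k-1}(I)$. Distinct bars of $H_j(I)$ are created by distinct $j$-simplices. By the induced matching theorem, the kernel and cokernel have $t_1$ and $t_2$ bars with $t_1+t_2\le t$.

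The number of bars is the minimal number of generators, so it is subadditive in short exact sequences. The injection of the bars of $Q$ into those of $H_k(K)$ therefore misses at most $t_1$ bars. It sends each bar to one containing it, so the total movement of endpoints is at most the difference of the total lengths of the two barcodes. This difference is the total length of the kernel, which is at most $Rt_1$. The same argument compares $Q$ with $H_k(K,I)$ at cost $(1+R)t_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n=|A|$ and $N=\max(|A|,|B|)$, and fix an optimal matching for $\dpc(A,B)$. Let $A_0$ consist of the points $a$ matched at $\ell^\infty$ distance less than $c$, and let $a'\in B$ be the partner of $a$. Put $a'=a$ for $a\in A_1=A\setminus A_0$. Let $B_1=B\setminus\{a':a\in A_0\}$ and $T=|A_1|+|B_1|$. Then all $\delta_a<1$ and
\begin{equation}\label{eq:budget}
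T+\sum_a\delta_a^p\le CN\,\dpc(A,B)^p=CN\theta^{p+1}.
\end{equation}
We may assume $\theta>0$. By Lemma~\ref{lem:exposed}(iii), $\omega_A(\theta)\ge\theta$. Since $\dpc\le c$, we may also assume $\dpc(A,B)^p\le c^p/2$. This gives $N\le2n$ and $T\le Cn\theta^2$. Put
\[
X'=X^k(A'),\qquad E=\Phi_A(\theta)+\theta\Phi_A(1)\ge n\theta .
\]

\emph{Step 1: displaced points.} Consider the term of $a$ in Lemma~\ref{lem:move}. If $4\delta_a>\theta\rho_a^s$, it is at most $4\rho_a^s\le4(4\delta_a/\theta)^p$. By \eqref{eq:budget}, these terms sum to at most $Cn\theta$. Otherwise it is at most $\theta\rho_a^{2s}+2\rho_a^s\one\{\gamma_a\le\theta\rho_a^s\}$. Therefore
\begin{equation}\label{eq:step1}
D(X,X')\le CE .
\end{equation}

\emph{Step 2: the damaged region is small.} Let $R=\lceil\theta^{-1/(2s+1)}\rceil$. Since $q-s=2s+2$,
\begin{equation}\label{eq:tails}
TR^{2s}\le Cn\theta/R,\qquad \sum_{a:\rho_a>R}\rho_a^s\le R^{s-q}\Phi_A(1)\le\theta\Phi_A(1)/R .
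\end{equation}
Let $P=\{a':a\in A_1\}\cup B_1$, and let $J\supset A_1$ be the set of $a\in A$ with $a'$ within $R$ of $P$. Let $K$ and $K'$ be the filtered Vietoris--Rips complexes of $A'$ and $B$ up to scale $R$, with vertex sets $A$ and $A_0\sqcup B_1$. Let $I\subset K$ be the subcomplex induced on $J$. Let $Z\subset K'$ be the subcomplex induced on $(J\cap A_0)\sqcup B_1$.

By (R1), a ball of radius $R+1$ containing some $a$ with $\rho_a\le R$ contains at most $(2R+2)^{d+1}$ points of $A$. So $J$ has at most $T(2R+2)^{d+1}$ points with $\rho_a\le R$. Each of them lies in at most $(R+2)^s$ simplices of $K$ of dimension at most $k$. A point with $\rho_a>R$ lies in at most $(\rho_a+2)^s$ such simplices. The same count applies to $Z$, using the local radii of $B$. By \eqref{eq:tails}, the numbers $t_I,t_Z$ of simplices of dimension at most $k$ satisfy
\begin{equation}\label{eq:small}
t_I\le CE/R,\qquad t_Z\le C(E+\theta\Phi_B(1))/R .
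\end{equation}

\emph{Step 3: proof of (a).} Let $K_0$ be the common subcomplex of $K$ and $K'$ induced on $A_0$, and let $I_0=K_0\cap I=K_0\cap Z$. A simplex of $K$ or $K'$ with a vertex in $A\setminus J$ has no vertex in $A_1$ or $B_1$. Hence $K=K_0\cup I$ and $K'=K_0\cup Z$. This gives identities of filtered chain complexes
\begin{equation}\label{eq:split}
C_*(K',Z)=C_*(K,I),\qquad C_*(K',I_0)=C_*(K,I)\oplus C_*(Z,I_0).
\end{equation}
In particular, $X_R(K,I)$ is a submultiset of $X_R(K',I_0)$. Apply Lemma~\ref{lem:relative} to $(K,I)$ and to $(K',I_0)$. Since $I_0\subset I$, we get
\[
D_+(X_R(K),X_R(K'))\le2(1+R)t_I\le CE .
\]
This estimate does not involve the size of $Z$.

In a matching attaining this cost, discard the pairs of length at least $1$, which does not increase the cost. A matched point of $X'$ with death at most $R-1$ now has a partner with death less than $R$, and that partner is a point of $Y$. The number of points of $X'$ with death above $R-1$ is at most $D(X,X')$ plus the number of points of $X$ with death above $R-2$. By \eqref{eq:step1}, \eqref{eq:tails} and Lemma~\ref{lem:exposed}(iii), this is at most $CE$. Thus $D_+(X',Y)\le CE$, and so $D_+(X,Y)\le CE$. Now \eqref{eq:D} gives the upper bound in (a). The lower bound is immediate from the definition of $\dpc$.

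\emph{Step 4: proof of (c).} By (a) and \eqref{eq:step1}, it suffices to show that $|Y|\le|X'|+C(E+\theta\Phi_B(1))$. Lemma~\ref{lem:exposed}(iii), applied to $B$, gives $|Y|\le|X_R(K')|+\theta\Phi_B(1)$. Lemma~\ref{lem:relative} and the first identity in \eqref{eq:split} give
\[
|X_R(K')|\le|X_R(K)|+(1+R)(t_I+t_Z).
\]
Since $|X_R(K)|\le|X'|$, the claim follows from \eqref{eq:small}.

\emph{Step 5: proof of (b).} Let $k=1$. It suffices to show that $|Y|\le|X|+CE$. By bottleneck stability, a small enough perturbation of $B$ cannot decrease $|Y|$. So we may perturb $A'$ and $B$, keeping their common points common, so that each has distinct positive distances. The bound \eqref{eq:budget} survives with a larger constant, and hence so do \eqref{eq:step1} and the bound on $t_I$.

The \emph{lune} of a pair $xy$ is the set of $z$ with $|z-x|,|z-y|<|x-y|$. The relative neighborhood graph $G(B)$ consists of the pairs whose lune contains no point of $B$. Two edges at a vertex make an angle greater than $60^\circ$, so all degrees are at most $K_d$. In a cloud with distinct distances, $H_1(S_e)$ has dimension $1$ if the lune of $e$ is empty, and vanishes otherwise. Thus \eqref{eq:count} gives $|Y|=|G(B)|-|B|+1$, where $|G(B)|$ counts edges; compare \cite{KMRT}. The same holds for $A'$, so
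\[
|Y|-|X'|\le|G(B)\setminus G(A')|+T .
\]

At most $K_dT$ edges of $G(B)$ meet $B_1$. Let $a'b'$ be any other edge of $G(B)\setminus G(A')$. Its lune contains points of $A'$, and all of them lie in $P$. We claim that $a\in J$ or $\rho_a>R$. This is clear if $|a'-b'|\le R$. Suppose then that $|a'-b'|>R\ge\rho_a\ge500$. Let $x$ be the point of the segment $ab$ at distance $R/2$ from $a$. By (R2), some $z\in A$ is within $R/30$ of $x$. Then
\[
|z'-a'|\le\tfrac R2+\tfrac R{30}+2<R,\qquad
|z'-b'|\le|a'-b'|-\tfrac R2+\tfrac R{30}+4<|a'-b'| .
\]
So $z'$ is in the lune, hence in $P$, and $a\in J$. This proves the claim. By \eqref{eq:tails} and \eqref{eq:small},
\[
|G(B)\setminus G(A')|\le K_d\big(T+|J|+\#\{a:\rho_a>R\}\big)\le CE .
\]
Together with \eqref{eq:step1}, this gives $|Y|\le|X|+CE$.
\end{proof}

We next examine whether (b) extends to other homological dimensions. In dimension $0$ a stronger statement follows from the degree bound for minimum spanning trees. The interpolation part of this argument is the method of \cite{ST}.

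\begin{proposition}\label{prop:zero}
For all point clouds, $\dpc(X^0(A),X^0(B))\le C\,\dpc(A,B)$.
\end{proposition}

\begin{proof}
The deaths in $X^0$ are the edge lengths of a minimum spanning tree, whose degrees are at most $K_d$. When a point is deleted, the tree edges not incident to it extend to a minimum spanning tree of the remaining points. So, in the notation of \eqref{eq:budget}, deleting $A_1$ and $B_1$ removes or adds at most $2K_dT$ diagram points in total.

Now move each $a\in A_0$ linearly to $a'$. The sorted vector of tree lengths is continuous. Outside finitely many times the points are distinct and the order of the lengths is locally constant. There the $p$th power of the $\ell^p$ speed of this vector is at most $\sum_{ab}(\delta_a+\delta_b)^p\le2^pK_d\sum_a\delta_a^p$, where $ab$ runs over tree edges. By \eqref{eq:budget}, $(N-1)\,\dpc(X^0(A),X^0(B))^p\le CN\,\dpc(A,B)^p$. The case $N=1$ is trivial.
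\end{proof}

In high dimensions, by contrast, a few spurious points can swamp the diagram.

\begin{proposition}\label{prop:excess}
Let $k\ge3$, or let $k=2$ and $d\ge5$. Let $A_n$ be clouds with $|A_n|=n\to\infty$ and $|X^k(A_n)|=O(n)$. Then there are clouds $B_n\supset A_n$ with $\dpc(A_n,B_n)\to0$ and $\dpc(X^k(A_n),X^k(B_n))\to c$.
\end{proposition}

\begin{proof}
For large $t$ there is a set of at most $t$ points whose Vietoris--Rips complex at scale $1$ has $k$th Betti number at least $t^{3/2}/C$. For $k=2$ in $\R^5$ this is a theorem of Goff \cite{Goff}.

For $k\ge3$ we use a join, in the spirit of his constructions. Take pairwise nonparallel unit vectors $u_1,\dots,u_{k-1}$ in a plane, and a small $\eta>0$. For $j=1,2$ take the points $\pm u_j/2+i\eta u_j^\perp$ with $1\le i\le m$. They span two simplices joined by $m$ disjoint edges, which is homotopy equivalent to a wedge of $m-1$ circles. For $j\ge3$ take the two nonadjacent points $\pm(\frac12+\eta)u_j$. Points with different $j$ are adjacent, so the complex is the join of these pieces. It has $4m+2(k-3)$ vertices and $k$th Betti number $(m-1)^2$.

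Form $B_n$ by placing such a set, with $t=\lceil n^{3/4}\rceil$, far from $A_n$. Then $|B_n|-n=o(n)$ and $|X^k(B_n)|\ge n^{9/8}/C$, which gives both limits.
\end{proof}

\section{Stability for Materials Data}\label{sec:materials}

Fix a convex body $W_0\subset\R^d$ and a number $\Lambda\ge1$. For $L\ge1$ we use the window $W=LW_0$, and put $v=L^d$. Constants may now depend on $W_0$ and $\Lambda$, but never on $L$.

\begin{definition}
Let $\xi_1,\xi_2,\dots$ be independent. Each $\xi_i$ is either missing or a point of $W$, with sub-probability density $\lambda_i$. The set $A$ of points that are present is an \emph{admissible random cloud} if, on $W$,
\[
\sum_i\lambda_i\le\Lambda,\qquad \sum_{i\notin F}\lambda_i\ge\Lambda^{-1}\quad\text{whenever }|F|\le2k+6 .
\]
\end{definition}

The synthetic APT model of \cite{MMS} is of this kind. Take a periodic set of sites, such as the body-centered or face-centered cubic lattice. Keep each atom independently with a fixed positive probability, add independent Gaussian noise of fixed positive variance, and record the atoms that fall in $W$. Another example is an i.i.d.\ sample of size $n\ge4k+12$ from a density bounded above and below on $W_0$, dilated by $L=n^{1/d}$. If $A$ is empty, we set $\Phi_A=0$ and $X^k(A)=\emptyset$.

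\begin{theorem}\label{thm:random}
Let $k\ge1$ and $\alpha>0$. There is an $M$, independent of $L$, such that every admissible random cloud satisfies
\[
\kappa(A)\le M,\qquad \Phi_A(1)\le Mv,\qquad \max(1,|X^k(A)|)\ge v/M
\]
with probability at least $1-\alpha$. Consequently, with $C_\alpha$ independent of $L$:
\begin{enumerate}
\item[(i)] With probability at least $1-\alpha$, the right side of Theorem~\ref{thm:main}(a) is at most $C_\alpha\,\dpc(A,B)^{p/(p+1)}$ for all clouds $B$ simultaneously. If $k=1$, then \eqref{eq:holder} holds for all $B$ on this event.
\item[(ii)] If $B$ is also admissible in $W$, with arbitrary dependence on $A$, then \eqref{eq:holder} holds with probability at least $1-2\alpha$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $k\ge1$, let $A$ be admissible, and let $0<\theta<1$. With probability at least $1-C\theta-C/(v\theta)$, there is a cloud $B$ with $|B|=|A|$, $|X^k(B)|<|X^k(A)|$, and
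\[
\dpc(A,B)^p\le C\theta^{p+1},\qquad \dpc(X^k(A),X^k(B))^p\ge\theta/C .
\]
\end{theorem}

Letting $\theta\to0$ with $v\theta\to\infty$ shows that the bounds in Theorem~\ref{thm:random}(i) have the right order. In particular, no size-independent Lipschitz bound holds for any $k\ge1$, even at typical clouds.

The proofs rest on two lemmas. For $a\in A$, let $\bar\rho_a$ be the largest local radius of $a$ in $A$ and in the clouds $A\setminus\{x\}$ with $x\ne a$, all with window $W$. Let $\bar\gamma_a$ be the gap computed in $A\cap U(a,\bar\rho_a)$. We use the Efron--Stein inequality \cite{BLM} in the following form: if $\Psi(A)$ is square integrable, then
\begin{equation}\label{eq:ES}
\Var\Psi(A)\le\E\sum_{x\in A}\big(\Psi(A)-\Psi(A\setminus\{x\})\big)^2 .
\end{equation}

\begin{lemma}\label{lem:moments}
Let $A$ be admissible.
\begin{enumerate}
\item[(i)] Given the values of at most $2k+6$ of the $\xi_i$, one of which is $a$, the conditional probability that $\bar\rho_a\ge r$ is at most $C\exp(-r/C)$.
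\item[(ii)] For all $\theta>0$, we have $\E\Phi_A(\theta)\le Cv\theta$ and $\Var\Phi_A(\theta)\le Cv\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The number of unconditioned points in $U(a,r)$ is a sum of independent indicators with mean at most $Cr^d$. By Chernoff's bound, (R1) fails at $r$ with probability at most $C\exp(-r/C)$.

If $r\ge30\operatorname{diam}W$, the point $a$ itself ensures (R2). Otherwise take an $r/60$-net of $W\cap U(a,r)$ with at most $C$ points. By convexity, the ball of radius $r/60$ about a net point meets $W$ in volume at least $r^d/C$. Except with probability $C\exp(-r/C)$, all these balls contain two points of $A$. Then (R2) holds even after one deletion. Summing over the integers from $r-1$ upward proves (i).

(ii) We first show that, for each fixed $u\ge0$,
\begin{equation}\label{eq:first}
\E\sum_{a\in A}\bar\rho_a^{\,u}\,\one\{\bar\gamma_a\le\theta\bar\rho_a^{\,q}\}\le C_uv\theta .
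\end{equation}
Fix an integer $r$, put $\eta=\theta r^q$, and count the points $a$ with $\bar\rho_a=r$ and $\bar\gamma_a\le\eta$. If $\eta\ge1$, their expected number is at most $Cv\eta\exp(-r/C)$ by (i).

If $\eta<1$, then $a$ belongs to a tuple of two to five distinct points of $A\cap U(a,r)$ that contains a pair of length at most $\eta$, or two different pairs whose lengths differ by at most $\eta$. In either case one point is confined, given the others, to a ball or shell of volume at most $Cr^d\eta$. Such tuples therefore fill a volume at most $Cvr^{4d}\eta$. Their joint densities, summed over distinct indices, are at most $\Lambda^5$. By (i), the expected count is at most $Cvr^{4d}\eta\exp(-r/C)$. Multiplying by $r^u$ and summing over $r$ proves \eqref{eq:first}.

Put $\phi_a=\bar\rho_a^{\,q}\one\{\bar\gamma_a\le\theta\bar\rho_a^{\,q}\}$. It dominates the term of $a$ in $\Phi_A(\theta)$ and in $\Phi_{A\setminus\{x\}}(\theta)$, so \eqref{eq:first} bounds the mean. If $|x-a|>2\bar\rho_a$, these two terms agree. Indeed, (R1) and (R2) hold in both clouds for $r\ge\bar\rho_a$, and do not involve $x$ for smaller $r$. Also $\Phi_A(\theta)$ is square integrable, since $\rho_a\le C(L+|A|)$. By \eqref{eq:ES},
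\[
\Var\Phi_A(\theta)\le\E\sum_{x\in A}\Big(\sum_{a:\,|x-a|\le2\bar\rho_a}\phi_a\Big)^2 .
\]
Expand the square into pairs $a,b$, and assume $\bar\rho_b\le\bar\rho_a$ at the cost of a factor $2$. Then $\phi_b\le\bar\rho_a^{\,q}$ and $b,x\in U(a,4\bar\rho_a)$. By (R1), the right side is at most $2\,\E\sum_a\phi_a\bar\rho_a^{\,q}(4\bar\rho_a)^{2d+2}$. Now apply \eqref{eq:first}.
\end{proof}

Fix $\ell>0$ such that a ball of radius $3\ell$ has volume at most $1/(2\Lambda)$. For $v\ge C$, choose at least $v/C$ disjoint balls of this radius in $W$, and call them \emph{cells}. Let $\mathcal C$ be the space of ordered configurations of $2k+2$ distinct points in the open ball of radius $\ell$ about the origin. For measurable $\Omega\subset\mathcal C$, a cell has \emph{type $\Omega$} if the points of $A$ in it, seen from its center and suitably ordered, form a configuration in $\Omega$. Such a configuration has diameter less than $2\ell$ and is farther than $2\ell$ from the rest of $A$. Its $k$-dim bars are therefore bars of $A$.

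\begin{lemma}\label{lem:cells}
Let $v\ge C$ and let $\Omega$ have volume $|\Omega|>0$. Except with probability $C/(v|\Omega|)$, at least $v|\Omega|/C$ cells have type $\Omega$.
\end{lemma}

\begin{proof}
The joint densities of $2k+2$ points, summed over distinct indices, lie between $\Lambda^{-2k-2}$ and $\Lambda^{2k+2}$. All other points avoid a given cell with probability at least $1/2$. So a cell has type $\Omega$ with probability between $|\Omega|/C$ and $C|\Omega|$.

Deleting a point changes the number of such cells by at most one, and only if its cell has type $\Omega$ before or after the deletion. By the same density bound and independence, the expected number of such points is at most $Cv|\Omega|$. Apply \eqref{eq:ES} and Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $t\ge1$ and $\theta_j=2^j/(tv)$ for $j\ge0$. A nonzero value of $\Phi_A$ is at least $1$, so Lemma~\ref{lem:moments}(ii) gives $\mathbb P(\Phi_A(\theta_0)\ne0)\le C/t$. It also gives
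\[
\mathbb P\big(\Phi_A(\theta_j)>(C+t)v\theta_j\big)\le\frac{C}{t^2v\theta_j}=\frac{C}{2^jt}.
\]
The function $\Phi_A$ is nondecreasing. Hence, except with probability $C/t$, we have $\Phi_A(\theta)\le2(C+t)v\theta$ for all $\theta>0$.

Just below its diameter, the Vietoris--Rips complex of a regular $(2k+2)$-gon is the boundary of a cross-polytope, which is a $k$-sphere. So all configurations in a fixed neighborhood $\Omega\subset\mathcal C$ of a small such polygon have a $k$-dim bar. By Lemma~\ref{lem:cells}, $|X^k(A)|\ge v/C$ except with probability $C/v$. If $v\ge t$, this probability is at most $C/t$. If $v<t$, then $\max(1,|X^k(A)|)\ge v/t$ trivially.

Taking $t=C/\alpha$ proves the three bounds. Statements (i) and (ii) now follow from Theorem~\ref{thm:main}, and are trivial if a cloud is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We may assume that $\theta$ is small and $v\theta$ is large.

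\emph{A tie that changes the cardinality.} The space $\mathcal C$ is connected because $d\ge2$. For two different pairs $e_1,e_2$, the \emph{wall} $|e_1|=|e_2|$ is a smooth hypersurface in $\mathcal C$. It is cut out by a quadratic form of rank $2d\ge4$, which is irreducible. Different walls have nonproportional forms, so they meet in codimension at least two. Any two configurations off the walls can thus be joined by a path that crosses one wall at a time.

Off the walls, $|X^k|$ depends only on the order of the distances. It is positive near a regular polygon and zero at a collinear configuration. Hence there is a configuration on exactly one wall, near which $|X^k|$ is larger on the side $|e_1|<|e_2|$ than on the side $|e_1|>|e_2|$.

Let $\Omega_\theta$ be the set of configurations in a small fixed neighborhood of it with $0<|e_2|-|e_1|<\theta$. Then $\theta/C\le|\Omega_\theta|\le C\theta$. Fix an endpoint $a$ of $e_1$ that is not on $e_2$. To \emph{push} the configuration is to move $a$ by $2\theta$ directly away from the other endpoint of $e_1$. This transposes $e_1$ and $e_2$ in the order, changes no other comparison, and lowers the $|X^k|$ of the configuration.

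\emph{Most pushes cross no other tie.} Call a cell of type $\Omega_\theta$ \emph{spoiled} if $A\cap U(a,\rho_a)$ contains two different pairs, other than the couple $e_1,e_2$, whose lengths differ by at most $10\theta$. For small $\theta$, these pairs involve between one and four points outside the configuration. Suppose $\rho_a=r$. If an outside point belongs to only one of the pairs, it is confined to a shell of volume at most $Cr^d\theta$. Otherwise the pairs are $xy$ and $xz$ with $y,z$ in the configuration. Since $|y-z|\ge1/C$, the point $x$ is then confined to a slab of width $Cr\theta$ in $U(a,r)$, again of volume at most $Cr^d\theta$.

Condition on the at most $2k+6$ points involved and apply Lemma~\ref{lem:moments}(i). The expected number of spoiled cells is at most
\[
\sum_rCv|\Omega_\theta|\,r^{4d}\theta\exp(-r/C)\le Cv\theta^2 .
\]
By Lemma~\ref{lem:cells} and Markov's inequality, except with probability $C\theta+C/(v\theta)$ we can choose $m=\lceil v\theta/C\rceil$ unspoiled cells of type $\Omega_\theta$. By Chebyshev's inequality, except with probability $C/v$ we also have $|A|\ge v/C$ and $|X^k(A)|\le\Phi_A(1)\le Cv$.

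Almost surely $A$ has distinct distances. Push the $m$ chosen configurations, and perturb the result by an arbitrarily small amount to get a cloud $B$ with distinct distances. Then $\dpc(A,B)^p\le Cm\theta^p/|A|\le C\theta^{p+1}$.

\emph{The cardinality drops.} In a cloud with distinct distances, $h_j=\sum_e\dim H_j(S_e)$ for $j\ge1$. We compare these sums for $A$ and $B$ term by term.

Suppose $e$ is not exposed in $A$. In both clouds some point is within $1/8$ of the length of $e$ from its midpoint. Since $\sqrt3/2+1/8<1$, the cone argument of Lemma~\ref{lem:exposed}(ii) makes $S_e$ acyclic in both.

Suppose $e$ is exposed in $A$. In both clouds $S_e$ consists of subsets of $N_e$, and is determined by the order of the lengths in $N_e$. This order is unchanged unless $N_e$ contains a pushed point $a$. In that case $N_e\subset U(a,\rho_a)$. Every length changes by less than $5\theta$ and the cell of $a$ is unspoiled, so only its edges $e_1$ and $e_2$ can be transposed.

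Thus the only terms that change are those of the edges $e_1,e_2$ of the chosen cells. Their sets $S_e$ lie within the configurations. For each $j$, the change in $h_j$ is therefore the sum of the changes for the $m$ configurations taken alone. By \eqref{eq:count} the same is true of $|X^k|$, so $|X^k(B)|\le|X^k(A)|-m$. Finally,
\[
\dpc(X^k(A),X^k(B))^p\ge c^pm/|X^k(A)|\ge\theta/C .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The $\dpc$ distance between Vietoris--Rips diagrams is controlled by a local count of near ties, together with the excess cardinality of the perturbed diagram. The classifier of \cite{MMS} uses the 0-dim and 1-dim diagrams. For noisy and sparse crystals, both are stable under arbitrary displacement, loss and insertion of atoms, uniformly in the size of the sample. The first is Lipschitz stable, and the second is H\"older stable with the optimal exponent $1/(p+1)$. The same exponent governs higher dimensions up to the excess term.

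Two matters are left open. We have not decided whether the excess term can be dropped for unrestricted $B$ when $k=2$ and $d\le4$. Also, our constants have not been optimized and are far too large to serve as numerical error bars.

\end{document}
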